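# Sequential Signal Detection: The Price of Not Assuming Identical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of signals among $K$ Gaussian data streams under composite hypotheses and active sampling. When all signals share one mean and all noises share another, a test can save observations by assuming this structure, but its error guarantee then rests on the assumption. We determine the cost of dropping the assumption when the per-stream error levels are $K^{-\kappa+o(1)}$. The benchmark is an oracle that knows both means and runs $K$ exactly calibrated sequential probability ratio tests, using order $K\log K$ observations. First, we prove that a test which is valid for arbitrary means needs $K^{\rho-o(1)}$ more observations than the oracle whenever an explicit exponent $\rho\in[0,1]$ is positive. Second, we construct such a test whose excess is at most $K^{\rho+o(1)}$. It learns the two means and then audits the slowest streams. In an explicit region, which includes control of the familywise error rates at fixed levels for nearly symmetric means, the excess is only a power of $\log K$, summed over all streams.

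**Index Terms.** Active sampling, composite hypotheses, model misspecification, sequential multiple testing, Wald–Wolfowitz optimality.

## I. Introduction

In spectrum sensing, fault monitoring and large screening experiments, many data streams must be classified as signals or noises with few observations. The streams of each kind are often believed to behave alike, although this is seldom certain.

For *simple* hypotheses, first-order optimal tests are known both for a fixed number of streams [2], [3] and for a growing number [4], [5]. Second-order results for a fixed number appear in [6]. For *composite* hypotheses, first-order theories for a fixed number of streams are given in [7]–[9].

Xing, Chaudhuri and Chen [1] assume that the signals share one unknown parameter and the noises another. They show that this assumption improves the leading constant of the optimal sample size, and they propose active sampling as a next step. Their study of misspecification concerns the sample size only, and their error guarantee requires the assumption. With $K$ fixed and vanishing error levels this is unavoidable, since the lower bound for the unstructured problem rules out any first-order gain without it.

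We show that the situation changes when there are many streams. Our contributions are as follows.

1. If the structure is assumed, not knowing the two distributions costs only a power of $\log K$ observations in total, relative to the exact optimum for known distributions.
2. If the structure holds but is not assumed, the cost has an explicit exponent $\rho$, with matching upper and lower bounds. The exponent is zero over a wide range of error levels. It reaches one at the level beyond which the first-order advantage found in [1] appears.
3. A single test attains this exponent without knowing the parameters.

Learning a rule from many parallel problems goes back to Robbins [10]. Karunamuni [11] treats sequential components and proves convergence of the Bayes risk, without frequentist error control. A fixed-sample relative of our first-order saving is the reduced multiplicity correction for conservative nulls [12]. Our construction borrows the method of moments for mixtures [13], sample splitting [14], and heavy-tailed random sample sizes [15]. To our knowledge, the audit of slow streams, the exponent and the lower bound are new.

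All proofs and supporting lemmas are in the appendices.

## II. Problem formulation

Let $\{X_k(n),n\ge1\}$, $k\in[K]$, be independent streams of i.i.d. $N(\theta_k,1)$ observations. Fix $0<\delta<M$. Stream $k$ is a *noise* if $\theta_k\in\Theta^0\equiv[-M,-\delta]$ and a *signal* if $\theta_k\in\Theta^1\equiv[\delta,M]$. Put $\Theta=\Theta^0\cup\Theta^1$, and let $A$ be the set of signals. As in [1], $\mathcal S\subset\Theta^K$ consists of the $\boldsymbol\theta$ whose noises have a common mean $\theta^0$ and whose signals have a common mean $\theta^1$.

A *test* takes one observation at a time, from a stream chosen using past data and independent randomization. It stops after $T_k$ observations from stream $k$, and $T=\sum_kT_k$ in total. It then declares a set $D$ of signals.

We control the per-stream error rates of [1, Supplement]:
$$
\mathrm P_{\boldsymbol\theta}(T<\infty)=1,\qquad \mathrm E_{\boldsymbol\theta}|D\setminus A|\le K\alpha,\qquad \mathrm E_{\boldsymbol\theta}|A\setminus D|\le K\beta. \tag{1}
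$$
Let $\Delta$ be the family of tests satisfying (1) on $\mathcal S$, and $\tilde\Delta\subseteq\Delta$ the family satisfying (1) on all of $\Theta^K$. Throughout,
$$
K\to\infty,\qquad \alpha=K^{-\kappa+o(1)},\qquad \log(\alpha/\beta)=O(1),\qquad 0<\kappa<\infty .
$$

Fix any $\epsilon\in(0,1/2)$. For $\xi=(\pi,\theta^0,\theta^1)\in(\epsilon,1-\epsilon)\times\Theta^0\times\Theta^1$, let $\mathrm P_\xi$ make each stream independently a signal with mean $\theta^1$, with probability $\pi$, and otherwise a noise with mean $\theta^0$. This averaging prevents a test from being tailored to one set $A$. We compare
$$
\mathcal L_\xi\equiv\inf_{\Delta}\mathrm E_\xi[T]\qquad\text{and}\qquad\tilde{\mathcal L}_\xi\equiv\inf_{\tilde\Delta}\mathrm E_\xi[T].
$$
The structure is true in both problems, but only in the first may the error guarantee rely on it.

**Remark 1.** By Markov's inequality, (1) bounds the familywise error rates by $K\alpha$ and $K\beta$. Fixed familywise levels thus correspond to $\kappa=1$. Our optimality statements refer to (1). A familywise constraint alone would allow a test to skip sampling occasionally and misclassify a positive fraction of the streams.

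## III. Universal lower bound

### A. Notations

Write $\ell=\log K$ and $x^\pm=\max(\pm x,0)$. Positive constants $c,C$ do not depend on $K$ and may change from line to line.

Given $\xi$, put $m=(\theta^0+\theta^1)/2$ and $\mu=(\theta^1-\theta^0)/2$. The sequential probability ratio test (SPRT) for one stream is
$$
S(n)=\sum_{i\le n}(X(i)-m),\qquad \tau=\inf\{n\ge1:S(n)\notin(-b,a)\},\qquad d=1\{S(\tau)\ge a\}.
$$
We call it *calibrated to* $(\xi,\alpha,\beta)$ if
$$
\mathrm P_{\theta^0}(d=1)=\frac{\alpha}{1-\pi},\qquad \mathrm P_{\theta^1}(d=0)=\frac\beta\pi .
$$
Such thresholds exist for large $K$ by Lemma B.1. Let $w=\mathrm E_\xi[\tau]$ for this test. The oracle benchmark is $Kw\sim\kappa K\ell/(2\mu^2)$.

For real $s$ and $y>0$, define
$$
h(s,y)\equiv\frac{(|s|y-\kappa)\,\big||s|y-\kappa\big|}{4y},\qquad
y(s)\equiv\sup\{y>0:h(s,y)\le1-\kappa+\kappa s^+\}.
$$
The function $h$ is strictly increasing in $y$, and $y(1)=(1+\sqrt{1+\kappa})^2$. Finally, set
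$$
s_*\equiv\frac{\delta-|m|}{\mu}\in(-1,1],\qquad
\rho\equiv1-h\big(1,\min\{y(s_*),y(1)\}\big)^+\in[0,1]. \tag{2}
$$

### B. Universal lower bound

**Theorem III.1.** *For every $\xi$ and all large $K$, we have $\mathcal L_\xi\ge Kw$. If $\rho>0$, then*
$$
\tilde{\mathcal L}_\xi\ge Kw+K^{\rho-o(1)}.
$$

Both bounds apply even to tests designed with knowledge of $\xi$. The first is a routine consequence of the Wald–Wolfowitz theory [16]. The second rests on a stability version of that theory.

To interpret $\rho$, measure time in units of $\ell/(2\mu^2)$, and consider a noise whose walk $S$ has drift $-s\mu$. It is misclassified by time $y$ with probability about $K^{-\kappa s^+-h^-}$. It is still undecided with probability about $K^{-h^+}$. Thus $y(s)$ is the last time at which the first probability is at most $K\alpha$ times the second. The quantity $K^\rho$ is the number of conforming streams still undecided at the earliest such time.

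### C. Comparison

Let $I=2\mu^2$ be the Kullback–Leibler divergence between $\theta^0$ and $\theta^1$. The smaller of the two unstructured constants in [1] is
$$
\tilde I=\tfrac12\min\{(\theta^1+\delta)^2,(\delta-\theta^0)^2\}=I(1+s_*)^2/4 .
$$
Since $h(s,\kappa)-\kappa s^+=-\kappa(1+s)^2/4$ for $|s|\le1$, we have
$$
\rho=1\iff(\kappa-1)/\tilde I\ge\kappa/I .
$$
The two sides of this inequality, multiplied by $\ell$, are familiar first-order costs. One is the cost of reaching the familywise level $K\alpha$ at the composite rate $\tilde I$. The other is the cost of reaching the per-stream level $\alpha$ at the oracle rate $I$.

At the other extreme, consider the condition
$$
y(s)>y(1)\quad\text{for some }s\le s_*. \tag{3}
$$
It holds whenever $\kappa\le1$ and $s_*>2\sqrt2-3$, and in particular whenever $\kappa\le 1$ and $|m|\le\delta$. To see this, take $s=\min(s_*,0)$. Then $y(1)\le3+2\sqrt2$ gives $|s|y(1)<1$, so
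$$
h(s,y(1))<\frac{(1-\kappa)^2}{4y(1)}\le1-\kappa .
$$

## IV. The proposed test

### A. Notations

Let $\Xi=[\epsilon,1-\epsilon]\times[-2M,-\delta/2]\times[\delta/2,2M]$, and let
$$
\psi(\xi)=\big((1-\pi)(\theta^0)^j+\pi(\theta^1)^j\big)_{j=0}^3 .
$$
A two-point distribution is determined smoothly by its mean, variance and skewness. Hence $\psi$ is a diffeomorphism from $\{0<\pi<1,\ \theta^0<\theta^1\}$ onto $\{\psi_0=1,\ \psi_2>\psi_1^2\}$.

Let $H_1(x)=x$, $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$, so that $\mathrm E_\theta H_j(X)=\theta^j$. For a constant $q\ge3$, put
$$
\lambda=\ell^q,\qquad\alpha'=\alpha(1-\lambda/K),\qquad\beta'=\beta(1-\lambda/K).
$$

### B. Description

Split the streams into two groups by independent fair coin tosses, and observe every $X_k(1)$. Treat each group $J$ as follows.

**1. Estimate.** From the other group, compute $\hat\psi_0=1$ and
$$
\hat\psi_j=\frac2K\sum_{k\notin J}H_j(X_k(1)),\qquad j=1,2,3.
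$$
If $\hat\psi=\psi(\hat\xi)$ for some $\hat\xi=(\hat\pi,\hat\theta^0,\hat\theta^1)\in\Xi$, continue. Otherwise go to Step 5.

**2. Test.** In each stream $k\in J$, starting with $X_k(1)$, run the SPRT calibrated to $(\hat\xi,\alpha',\beta')$. Denote the result by $(\tau_k,d_k)$. Let $\hat t$ be the supremum of the integers $t\ge0$ for which this SPRT satisfies
$$
\mathrm P_\theta(\tau\le t,\ d\text{ is wrong})\le\frac{K\min(\alpha,\beta)}{32}\,\mathrm P_\theta(\tau>t)\quad\text{for all }\theta\in\Theta\cap[\hat\theta^0,\hat\theta^1]. \tag{4}
$$
Call stream $k$ *slow* if $\tau_k>\hat t$.

**3. Audit.** Set $\omega_k=1$ for slow streams and $\omega_k=1/K$ for the others. With independent $U_k$ uniform on $(0,1)$, take
$$
n_k=\min\{K,\lfloor\lambda\omega_k/U_k\rfloor\}
$$
fresh observations from stream $k$. If $n_k\ge1$, let $\bar X_k$ be their mean, and *flag* the stream when
$$
\min_i|\bar X_k-\hat\theta^i|>\ell/\sqrt{n_k}.
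$$

**4. Decide.** If some stream of $J$ is flagged, go to Step 5. Otherwise classify the slow streams by the sign of $\bar X_k$ and the others by $d_k$, and finish this group.

**5. Fall back.** Classify every stream of $J$ by the sign of the mean of $\lceil\ell^2\rceil$ fresh observations.

Denote this test by $(\hat T,\hat D)$, and its variant with $\hat t=\infty$ by $(T^\circ,D^\circ)$. Their inputs are only $K,\alpha,\beta,\delta,M,\epsilon,q$.

**Remark 2.** The audit does not certify that the structure holds, and it may well miss a nonconforming stream. Such a stream adds errors. It also adds a chance of triggering Step 5, which removes almost all errors of its group. Condition (4) makes the second effect compensate for the first.

### C. Error control

**Theorem IV.1.** *If $q$ is a sufficiently large constant, then for all large $K$,*
$$
(\hat T,\hat D)\in\tilde\Delta\qquad\text{and}\qquad(T^\circ,D^\circ)\in\Delta .
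$$

Thus $(\hat T,\hat D)$ satisfies (1) exactly, for any number of signals and any means in $\Theta$.

### D. Asymptotic upper bound and asymptotic optimality

**Theorem IV.2.** *Fix $q$. For every $\xi$,*
$$
\mathrm E_\xi[T^\circ]\le Kw+O(\ell^C)\qquad\text{and}\qquad\mathrm E_\xi[\hat T]\le Kw+K^{\rho+o(1)}.
$$
*Under (3), $\mathrm E_\xi[\hat T]\le Kw+O(\ell^C)$.*

*The same bounds hold under each $\boldsymbol\theta\in\mathcal S$ with means $\theta^0,\theta^1$, with $w$ evaluated at $\pi=|A|/K$, provided $\pi$ stays in a compact subset of $(\epsilon,1-\epsilon)$.*

The three theorems give the main result.

**Corollary IV.1.** *For every $\xi$, we have $0\le\mathcal L_\xi-Kw=O(\ell^C)$ and*
$$
\boxed{\ \lim_{K\to\infty}\frac{\log\big(1+\tilde{\mathcal L}_\xi-\mathcal L_\xi\big)}{\log K}=\rho .\ }
$$
*The test $(\hat T,\hat D)$ attains this exponent simultaneously for all $\xi$. Under (3), its expected total sample size is within $O(\ell^C)$ of each of $\tilde{\mathcal L}_\xi$, $\mathcal L_\xi$ and $Kw$.*

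## V. A worked example

Take the values used in the numerical study of [1], namely $\delta=0.1$ and $\theta^1=-\theta^0=0.5$, with any $M\ge0.5$. Then $s_*=1/5$.

Condition (3) holds for $\kappa<5/4$. For $5/4\le\kappa\le25/16$, solving (2) gives
$$
\rho=1-\Big(2\sqrt{\kappa-1}-3\sqrt{4\kappa/5-1}\Big)^2 .
$$

| $\kappa$ | $\le1.25$ | $1.26$ | $1.30$ | $1.40$ | $\ge1.5625$ |
|---|---|---|---|---|---|
| $\rho$ | $0$ | $0.435$ | $0.755$ | $0.949$ | $1$ |

So at familywise level $K^{-u}$, the assumption is worth only a power of $\log K$ observations if $u<1/4$. It is worth $o(1)$ observations per stream if $u<9/16$. In contrast, applying one composite test separately to every stream costs asymptotically at least $I/\tilde I=25/9$ times the benchmark. These are asymptotic statements, and the constants in our test are not tuned for moderate $K$.

## VI. Future directions

The Gaussian model is used for the smooth calibration of the SPRT and for explicit crossing probabilities. Lattice families lack this smoothness and may behave differently. Other open cases are sparse signals and error levels with different exponents. It would also be of interest to replace Step 5 by a rule that is efficient when the means are truly heterogeneous.

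## Appendix A. Proofs

A quantity is *negligible* if it is $O(K^{-j})$ for every $j$, uniformly in $\boldsymbol\theta$.

### Proof of Theorem III.1

Write $\mathrm P=\mathrm P_\xi$. Fix a test in $\Delta$ with $\mathrm ET<\infty$, and put $R=\mathrm ET-Kw$. Let $(\tau_k,d_k)$ be the SPRT calibrated to $(\xi,\alpha,\beta)$, applied to the whole sequence $X_k$, whether observed or not.

**Step 1: decomposing the excess.** Given the observed data, the labels are independent. A stream whose walk is at $S$ is a noise with posterior probability
$$
r=\Big(1+\frac{\pi}{1-\pi}e^{2\mu S}\Big)^{-1}.
$$
Let $r_a$ and $r_b$ be the values at $S=a$ and $S=-b$. By Lemma B.1, $r_a\asymp\alpha$.

We use the classical Bayes characterization of the SPRT ([16]; [17, Sec. 3.12]). There are losses $L_0,L_1>0$ for the two errors such that, with unit sampling cost, the minimal Bayes risk is
$$
V(r)=\min\{L_0r,\ L_1(1-r),\ Q(r)\},
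$$
and the action of the given SPRT attains this minimum. Here $Q$ is the minimal risk when at least one more observation is taken. It is concave and satisfies
$$
Q(0)=Q(1)=1,\qquad Q(r_a)=L_0r_a,\qquad Q(r_b)=L_1(1-r_b).
$$

Charge a stream $Q(r)-V(r)$ each time it is sampled. At the end, charge $L_0r-V(r)$ if it is declared a signal and $L_1(1-r)-V(r)$ otherwise. Let $G_k\ge0$ be the total charge of stream $k$.

The sum of the current values of $V$, plus the number of observations, minus the sampling charges, is a martingale with bounded increments. Optional stopping and $V(1-\pi)=w+L_0\alpha+L_1\beta$ give
$$
R=\sum_k\mathrm EG_k+L_0\big(K\alpha-\mathrm E|D\setminus A|\big)+L_1\big(K\beta-\mathrm E|A\setminus D|\big). \tag{5}
$$
All terms are nonnegative, which proves the first claim.

**Step 2: stability.** The concave function $Q(r)-L_0r$ equals $1$ at $0$ and $0$ at $r_a$. Therefore:

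- sampling at $r\le r_a$ is charged at least $1-r/r_a$;
- declaring a signal at $r\ge r_a$ is charged at least $r/r_a-1$.

The same argument applies at $r_b$. Consequently,
$$
\text{an action at } S \text{ that differs from the SPRT's is charged at least } c\min\{1,|S-a|,|S+b|\}. \tag{6}
$$

Let $N$ count the streams with $(T_k,1\{k\in D\})\ne(\tau_k,d_k)$. Each of them has $G_k\ge c\zeta_k$, where
$$
\zeta_k=\min_{0\le n\le\tau_k}\min\{1,|S_k(n)-a|,|S_k(n)+b|\}.
$$
The $\zeta_k$ are i.i.d. The increments have a bounded density and $\mathrm E\tau\le C\ell^2$, so $\mathrm P(\zeta_k\le x)\le C\ell^2x$.

Put $W=\sup_x|\#\{k:\zeta_k\le x\}-K\mathrm P(\zeta_1\le x)|$. The Dvoretzky–Kiefer–Wolfowitz inequality [18], $\mathrm P(W>u)\le2e^{-2u^2/K}$, gives $\mathrm EW^2\le K$. For every $x>0$,
$$
N\le W+C\ell^2Kx+\frac Cx\sum_kG_k .
$$
Minimizing over $x$ and using (5) yields $\mathrm EN^2\le C\ell^2K(R+1)$.

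Let $r_k$ be the final posterior of stream $k$, and define the unused error budget
$$
Z=K\alpha-\sum_{k\in D}\min(r_k,2r_a).
$$
We claim that
$$
|Z|\le CK\alpha,\qquad0\le\mathrm EZ\le r_aR,\qquad\mathrm EZ^2\le C\alpha^2\ell^2K(R+1). \tag{7}
$$
The first bound is immediate. The second follows from (5) and three facts: $\mathrm E\sum_{k\in D}r_k=\mathrm E|D\setminus A|$; $(r_k-2r_a)^+\le r_aG_k$ for $k\in D$; and $L_0r_a=Q(r_a)\ge1$.

For the third, note that $Z$ differs by at most $2r_aN$ from the same quantity computed for the $K$ SPRTs. The latter is a centered sum of $K$ independent variables of size $O(\alpha)$.

**Step 3: one nonconforming stream.** Now let the test belong to $\tilde\Delta$, and let $\rho>0$. By symmetry, assume $m\le0$. Write $s=s_*$. Then $y(s)<y(1)$ and $|s|<1$.

Fix $y$ with $\max\{y(s),\kappa\}<y<y(1)$, and fix $0<\varepsilon<1-h(1,y)$. Suppose that, along a subsequence,
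$$
R\le K^{1-h(1,y)-\varepsilon}. \tag{8}
$$
We derive a contradiction. Letting $\varepsilon\downarrow0$ and $y\downarrow\max\{y(s),\kappa\}$ then proves the theorem.

Let $\mathrm P_k$ agree with $\mathrm P$, except that stream $k$ is a noise with mean $-\delta$. Its walk has drift $-s\mu$.

Let $\mathcal H_n$ be generated by the randomization, all other streams, and $X_k(1),\dots,X_k(n)$. Then $T_k$ is an $\mathcal H$-stopping time, and on $\{T_k\le n\}$ the whole run of the test is $\mathcal H_n$-measurable. The density of $\mathrm P_k$ with respect to $\mathrm P$ on $\mathcal H_n$ is
$$
\Lambda_k(n)=\frac{\exp\{-s\mu S_k(n)+(1-s^2)\mu^2n/2\}}{(1-\pi)e^{-\mu S_k(n)}+\pi e^{\mu S_k(n)}}.
$$

The posteriors of the other streams are unchanged under $\mathrm P_k$. So (1) implies
$$
\mathrm P_k(k\in D)\le\min\{K\alpha,\ \mathrm E_kZ+2r_a\}. \tag{9}
$$
Put $\bar p=K^{-1}\sum_k\mathrm P_k(k\in D)$, and let $\sigma_k$ be the exit time of $S_k$ from $(-b-1,a+1)$.

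**Step 4: this stream is often misclassified.** Let $y'=\min\{y,\kappa/|s|\}\in(\kappa,y]$ and $t'=\lfloor y'\ell/(2\mu^2)\rfloor$. Define
$$
B_k=\Big\{\sigma_k=t',\ S_k(t')\in[a+1,a+2],\ \min_{n\le t'}S_k(n)>-b+1\Big\}.
$$
Lemma B.2(iii), applied to a signal, gives $\mathrm P(B_k)\ge K^{-h(1,y)-o(1)}$.

On $B_k'=B_k\setminus\{T_k\le t',\,k\in D\}$, the test either samples at $S\ge a+1$ or declares a noise at $S>-b+1$. Hence $G_k\ge c$ there, by (6). By (5) and (8),
$$
K^{-1}\sum_k\mathrm P(B'_k)\le CR/K=o(\mathrm P(B_1)).
$$
On $B_k$, the density $\Lambda_k(t')$ varies by at most a constant factor. It follows that $K^{-1}\sum_k\mathrm P_k(B_k')=o(\mathrm P_1(B_1))$. Applying Lemma B.2(iii) again,
$$
\bar p\ge K^{-(\kappa+sy')^2/(4y')-o(1)}=K^{-\kappa s^+-h(s,y)^--o(1)}. \tag{10}
$$
Since $y>y(s)$, we also have
$$
h(s,y)-\kappa s^+>1-\kappa. \tag{11}
$$
If $h(s,y)\le0$, then (10) and (11) contradict $\bar p\le K\alpha$.

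**Step 5: the other streams cannot compensate.** Assume $h(s,y)>0$. Put $t=\lfloor y\ell/(2\mu^2)\rfloor$ and $\Gamma_k=\Lambda_k(\sigma_k)1\{\sigma_k\le t\}$.

Under $\mathrm P$, the $\Gamma_k$ are i.i.d. with mean at most one. Since $|S_k(\sigma_k)|\ge\min(a,b)$, they are bounded by a number $H\ge1$ with
$$
H=K^{(1-s^2)y/4-(1-|s|)\kappa/2+o(1)}=K^{h(1,y)-h(s,y)+o(1)}.
$$

Split $\mathrm E_kZ$ over the events $\{T_k\le\sigma_k\le t\}$, $\{\sigma_k\le t,\,T_k>\sigma_k\}$ and $\{\sigma_k>t\}$. Use $|Z|\le CK\alpha$ on the last two, and change measure on the first two. This gives
$$
\mathrm E_kZ\le\mathrm E[Z\Gamma_k]+CK\alpha H\,\mathrm P(T_k>\sigma_k)+CK\alpha\,\mathrm P_k(\sigma_k>t).
$$
By (5) and (6), $\sum_k\mathrm P(T_k>\sigma_k)\le CR$. The average $\bar\Gamma$ of the $\Gamma_k$ has variance at most $H/K$, so (7) gives
$$
\mathrm E[Z\bar\Gamma]\le r_aR+C\alpha\ell\sqrt{H(R+1)}.
$$
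Averaging (9) over $k$, and using (8) and Lemma B.2(i),
$$
\bar p\le C\alpha\ell H(R+1)+CK\alpha\,\mathrm P_1(\sigma_1>t)\le K^{1-\kappa-h(s,y)+o(1)}.
$$
This contradicts (10) and (11). ∎

### Proof of Theorem IV.1

Termination is clear. Fix $\boldsymbol\theta\in\Theta^K$ and a group $J$. We show that the expected number of type-I errors in $J$ is at most $K\alpha/2$. Type-II errors are symmetric. In this proof, the constants $C$ do not depend on $q$.

Condition on the split and on the first observations of the other group. The streams of $J$ then keep their original, independent laws. Every classification by a sign uses at least $\ell^2$ fresh observations, so such classifications contribute a negligible expected number of errors. In Steps 1–3, assume that $\hat\xi$ exists.

For $k\in J$, let $p_k$ be the probability of a flag, and let $\eta_k=\min_i|\theta_k-\hat\theta^i|$. Let $e_k=\mathrm P(\tau_k\le\hat t,\,d_k=1)$ for a noise, and $e_k=0$ for a signal.

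**Step 1: flags.** Suppose $\eta_k^2\ge8\ell^2/K$, and put $n_0=\lceil4\ell^2/\eta_k^2\rceil\le8\ell^2/\eta_k^2\le K$. When $n_k\ge n_0$, the event $|\bar X_k-\theta_k|<\ell/\sqrt{n_k}$ forces a flag. Since $\mathrm P(n_k\ge n_0\mid\omega_k)=\min(1,\lambda\omega_k/n_0)$,
$$
p_k\ge\tfrac12\,\mathrm E\min\{1,\lambda\omega_k\eta_k^2/(8\ell^2)\}. \tag{12}
$$
As $\omega_k\ge1/K$, it follows that for every $k$ and all large $K$,
$$
\eta_k^2\le\frac{8\ell^2}K+\frac{16\ell^2K}{\lambda}\,p_k. \tag{13}
$$

**Step 2: a bound for each stream.** Let $e(\theta)=\mathrm P_\theta(d=1)$ for the SPRT in use. Let $g$ be the cubic polynomial with
$$
g(\hat\theta^0)=e(\hat\theta^0)=\frac{\alpha'}{1-\hat\pi},\qquad g'(\hat\theta^0)=e'(\hat\theta^0),\qquad g(\hat\theta^1)=g'(\hat\theta^1)=0 .
$$
By Lemma B.1, its coefficient vector $\gamma$ is bounded by $\alpha\ell^C$. As a function of $\hat\psi\in\psi(\Xi)$, it is also $\alpha\ell^C$-Lipschitz.

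Let $\ell^{C_1}$ bound the derivatives in Lemma B.1. We claim that
$$
e_k\le g(\theta_k)+\alpha\ell^C\eta_k^2+K\alpha p_k/16. \tag{14}
$$

Suppose first that $\eta_k\le\ell^{-C_1}$. A noise is then that close to $\hat\theta^0$, where $e\le C\alpha$ and $|e''|\le\alpha\ell^C$. A signal is that close to the double zero of $g$. In both cases Taylor's theorem gives (14).

Suppose next that $\eta_k>\ell^{-C_1}$. Then $|g(\theta_k)|+e(\hat\theta^0)\le\alpha\ell^C\eta_k^2$. This proves (14) for signals. It also proves it for noises with $\theta_k<\hat\theta^0$, because $e$ is increasing.

The remaining case is a noise with $\theta_k>\hat\theta^0+\ell^{-C_1}$. For large $q$, (12) gives $p_k\ge\mathrm P(\tau_k>\hat t)/2$. Then (4) gives $e_k\le K\alpha p_k/16$, and (14) follows.

Insert (13) into (14) and take $q$ large. With $u_k=g(\theta_k)+\alpha\ell^C/K$, which is at most $K\alpha/8$, we obtain
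$$
e_k\le u_k+K\alpha p_k/8\le u_k(1-p_k)+K\alpha p_k/4 .
$$

**Step 3: compensation.** The decision $d_k$ is retained only if no other stream of $J$ is flagged. Up to a negligible term, the conditional expected number of type-I errors is therefore at most
$$
\begin{aligned}
\sum_{k\in J}e_k\prod_{j\in J\setminus\{k\}}(1-p_j)
&\le\Big(\sum_{k\in J}u_k\Big)\mathrm P(\text{no flag})+\frac{K\alpha}4\,\mathrm P(\text{exactly one flag})\\
&\le\max\Big\{\sum_{k\in J}u_k,\ \frac{K\alpha}4\Big\}.
\end{aligned} \tag{15}
$$

**Step 4: averaging over the estimate.** Put $\psi^J=\frac2K\sum_{k\in J}(1,\theta_k,\theta_k^2,\theta_k^3)$. Both $\psi^J$ and $\hat\psi$ have mean $\bar\psi=\frac1K\sum_k(1,\theta_k,\theta_k^2,\theta_k^3)$ and variances $O(1/K)$.

Extend $\gamma$ to all values of $\hat\psi$, keeping a bound and a Lipschitz constant of the form $\alpha\ell^C$. Set $Y=\gamma(\hat\psi)\cdot(\psi^J-\hat\psi)$. Then
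$$
\mathrm EY=\mathrm E\big[(\gamma(\hat\psi)-\gamma(\bar\psi))\cdot(\psi^J-\hat\psi)\big]\le\frac{\alpha\ell^C}K,\qquad\mathrm EY^2\le\frac{\alpha^2\ell^C}K .
$$

When $\hat\xi$ exists, $\gamma\cdot\hat\psi=(1-\hat\pi)g(\hat\theta^0)+\hat\pi g(\hat\theta^1)=\alpha'$. Hence $\sum_{k\in J}g(\theta_k)=K(\alpha'+Y)/2$. Moreover, $\alpha'+Y+Y^2/\alpha\ge\alpha/2$ once $\alpha'\ge3\alpha/4$. So (15) is at most
$$
\frac K2\big(\alpha'+Y+Y^2/\alpha\big)+\alpha\ell^C .
$$
This expression is positive, so it also covers the case in which $\hat\xi$ does not exist. Taking expectations and adding the negligible terms gives the bound
$$
\frac{K\alpha}2-\frac{\alpha\lambda}2+\alpha\ell^C .
$$
For large $q$ this is at most $K\alpha/2$. Thus $(\hat T,\hat D)\in\tilde\Delta$.

**Step 5: the variant.** Truncating at $|X_k(1)|\le\ell$ and applying Bernstein's inequality shows that
$$
\mathrm P\big(|\hat\psi-\mathrm E\hat\psi|>c\ell/\sqrt K\big)\text{ is negligible for every fixed }c>0. \tag{16}
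$$
Let $\boldsymbol\theta\in\mathcal S$. Outside the event in (16), if $\hat\xi$ exists, the smoothness of $\psi^{-1}$ gives $\eta_k\le C\ell/\sqrt K$ for all $k$. The only case of Step 2 that uses (4) then does not occur. Hence $(T^\circ,D^\circ)\in\Delta$. ∎

### Proof of Theorem IV.2

Fix a group $J$, and let $N_0$ and $N_1$ be its numbers of noises and signals. Under either law in the statement:

- $N_0$ and $N_1$ have means $K(1-\pi)/2$ and $K\pi/2$, and variances $O(K)$;
- $\hat\psi$ has mean $\psi(\xi)$ and variances $O(1/K)$, and it satisfies (16).

Let $\mathcal E=\{|\hat\psi-\psi(\xi)|\le c\ell/\sqrt K\}$. For small $c$, on $\mathcal E$ the estimate $\hat\xi$ exists and $|\hat\xi-\xi|\le\ell/(2\sqrt K)$. The conditional expected cost of a group is always $O(K^2)$, so the complement of $\mathcal E$ contributes negligibly.

On $\mathcal E$, a flag requires $|\bar X_k-\theta_k|>\ell/(2\sqrt{n_k})$. Hence the fallback also contributes negligibly.

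**Cost of the SPRTs.** Let $w_i$ and $\hat w_i$ be the expected lengths under $\theta^i$ of the oracle SPRT and of the SPRT in use. By Lemma B.1, on $\mathcal E$,
$$
\hat w_i\le w_i+v_i\cdot(\hat\psi-\psi(\xi))+\ell^C\big(|\hat\psi-\psi(\xi)|^2+\lambda/K\big),
$$
where $v_i$ is deterministic and $|v_i|\le\ell^C$. By Cauchy–Schwarz, $\mathrm E[N_i(\hat\psi-\psi(\xi))]=O(1)$. So the SPRTs of the group cost at most $Kw/2+\lambda\ell^C$.

**Cost of the audits.** We have $\mathrm E[n_k\mid\omega_k]\le\lambda\omega_k(1+\ell)$. Summing over both groups,
$$
\mathrm E\hat T\le Kw+\lambda\ell^C\Big(1+K\sup_{\mathcal E}\max_i\mathrm P_{\theta^i}(\tau>\hat t)\Big). \tag{17}
$$
For $T^\circ$ the last probability is zero, which proves the first claim.

**The cutoff.** Let $\hat\mu$ be the half-gap of $\hat\xi$, and let $\kappa_K$ and $h_K$ be as in Lemma B.2. On $\mathcal E$, each noise mean appearing in (4) gives drift $-s\hat\mu$ with $s\in[s_*-o(1),1]$. Signal means are symmetric.

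By Lemma B.2(i) and (ii), (4) holds at $t=\lfloor y\ell/(2\hat\mu^2)\rfloor$ for large $K$ if, for all these $s$,
$$
F(s)\equiv h_K(s,y)-\kappa_Ks^+\le1-\kappa_K-\frac{2\log\ell}\ell . \tag{18}
$$
The function $F$ decreases for $s\le0$. On $[0,\kappa_K/y]$ it equals $-(\kappa_K+sy)^2/(4y)$, so it decreases there too. Beyond that point it is convex. Hence its maximum over any interval is attained at an endpoint.

Fix $y<\min\{y(s_*),y(1)\}$. Then $h(s,y)-\kappa s^+<1-\kappa$ at $s=s_*$ and at $s=1$. By continuity, (18) holds for large $K$, so $\hat t\ge t$.

The true means give $|s|=1+O(\ell/\sqrt K)$. Lemma B.2(i) therefore yields
$$
K\,\mathrm P_{\theta^i}(\tau>\hat t)\le K^{1-h(1,y)^++o(1)}.
$$
Letting $y\uparrow\min\{y(s_*),y(1)\}$ in (17) gives the exponent $\rho$.

Under (3), choose instead $y=y_K$ with $h_K(1,y_K)=1-2(\log\ell)/\ell$, so that $y_K\to y(1)$. Then (18) holds at $s=1$. For large $K$ it also holds in a neighborhood of the point $s$ in (3), and hence on the whole required interval. Lemma B.2(i) now gives $K\,\mathrm P_{\theta^i}(\tau>\hat t)\le C\ell^2$, and (17) completes the proof. ∎

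## Appendix B. Supporting lemmas

Put $\bar a=\log(1/\alpha)/(2\mu)$.

**Lemma B.1.** *For large $K$, uniformly in $\xi\in\Xi$, there is a calibrated SPRT with $a,b=\bar a+O(1)$. For $|\theta|\le2M$, it satisfies $\mathrm E_\theta\tau\le C\ell^2$. The quantities*
$$
\log\mathrm P_\theta(d=0),\qquad\log\mathrm P_\theta(d=1),\qquad\mathrm E_\theta\tau
$$
*have first and second partial derivatives in $(\theta,\xi,\log\alpha,\log\beta)$ bounded by $\ell^C$.*

*Proof.* First regard the bounded drift $\nu$ and the thresholds $a,b\asymp\ell$ as free variables.

In any block of $\lceil(a+b)^2\rceil$ steps, the walk exits with probability at least $1/2$. Thus $\mathrm E\tau\le C\ell^2$. Combined with a Chernoff bound, this also shows that
$$
Y=\sum_{n\le\tau}\big(1+(S(n)-S(n-1))^2\big)
$$
satisfies $\mathrm P(Y>x)\le Ce^{-cx/\ell^2}$. Hence, for every event $B$ and $j\le3$,
$$
\mathrm E[Y^j;B]\le\mathrm P(B)\big(C\ell^2\log(e/\mathrm P(B))\big)^j. \tag{19}
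$$

For nearby values $(\nu',a',b')$, let $x\mapsto\sigma x+x_0$ be the increasing affine map from $(-b',a')$ onto $(-b,a)$. The perturbed problem is the exit problem from $(-b,a)$ with $N(\sigma\nu',\sigma^2)$ increments, the first one shifted by $x_0$.

The corresponding stopped likelihood ratio is smooth in $(\nu',a',b')$. Its derivatives of order $j\le2$ at $(\nu,a,b)$ are $O(Y^j)$, and the exponential tail of $Y$ justifies differentiating under the expectation. Both exit probabilities are at least $e^{-C\ell^2}$, since the walk can exit in one step. So (19) proves the derivative bounds in the variables $(\nu,a,b)$.

It remains to calibrate. Let $e_0=\mathrm P_{\theta^0}(d=1)$ and $e_1=\mathrm P_{\theta^1}(d=0)$. A change of measure gives
$$
e_0=\mathrm E_{\theta^1}[e^{-2\mu S(\tau)};d=1]\le e^{-2\mu a},
$$
and likewise $e_1\le e^{-2\mu b}$. The normal hazard rate is increasing, so the overshoots are stochastically bounded. Hence $e_0\asymp e^{-2\mu a}$ and $e_1\asymp e^{-2\mu b}$. By the Poincaré–Miranda theorem, the calibration equations have a solution in $[\bar a-C,\bar a+C]^2$.

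Under $\theta^0$, the hazard rate of an increment is bounded below on $[0,\infty)$. So $\mathrm P(S(\tau)\in[a,a+x))\ge cxe_0$ for small $x$. From such a position, the walk never exceeds its current value with probability at least $c$. Thus $\partial_a\log e_0\le-c$.

Also, $\mathrm P(S(\tau)\in(-b-x,-b])\le x\,\mathrm E\tau$. From there, the walk reaches $a$ with probability at most $e^{-2\mu(a+b)}$. Thus
$$
0\le\partial_b\log e_0\le C\ell^2e^{-2\mu b}\to0 .
$$

The symmetric bounds hold for $e_1$. The Jacobian of $(a,b)\mapsto(\log e_0,\log e_1)$ therefore has a uniformly negative definite symmetric part. The solution is unique, and the inverse Jacobian is bounded. The implicit function theorem and the chain rule finish the proof. ∎

**Lemma B.2.** *Let $\kappa_K=\log(1/\alpha)/\ell$, and let $h_K=h_K(s,y)$ be $h(s,y)$ with $\kappa_K$ in place of $\kappa$. Suppose that $a,b=\bar a+O(1)$ and that the walk has drift $-s\mu$, with $s$ bounded. Let $t=y\ell/(2\mu^2)+O(1)$ be an integer, with $y$ in a compact subset of $(0,\infty)$. Then:*

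*(i)* $\;c\ell^{-1/2}K^{-h_K^+}\le\mathrm P(\tau>t)\le CK^{-h_K^+}$;

*(ii)* $\;\mathrm P(\tau\le t,\,d=1)\le C\ell\,K^{-\kappa_Ks^+-h_K^-}$;

*(iii)* $\;\mathrm P\big(\tau=t,\ S(t)\in[a,a+1],\ \min_{n\le t}S(n)>-b+2\big)\ge c\ell^{-1/2}K^{-(\kappa_K+sy)^2/(4y)}$.

*Proof.* We have
$$
\frac{\big((|s|\mu t-a)^\pm\big)^2}{2t}=\ell h_K^\pm+O(1),
$$
and the same holds with $b$ in place of $a$. The upper bound in (i) is the Gaussian tail bound for the event $S(t)\in(-b,a)$.

For (ii), sum the Gaussian tail bounds for $S(n)\ge a$ over $n\le t$, using
$$
\frac{((a+s\mu n)^+)^2}{2n}\ge2a\mu s^++\frac{((a-|s|\mu t)^+)^2}{2t}.
$$

For the lower bounds, embed the walk in a Brownian motion. Condition on $S(n)=x$, where $n\asymp\ell$ and $-1\le x\le a-1$. The bridge reaches $a$ with probability $e^{-2a(a-x)/n}\le1-c$. It reaches $-b+2$ with probability at most $e^{-c\ell}$. So it stays in $(-b+2,a)$ with probability bounded away from zero.

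For (i), reflect if necessary so that the drift is $|s|\mu$. Require $S(t)\in[x_0-1,x_0]$, where $x_0=\min(|s|\mu t,a-1)$. This has probability at least $c\ell^{-1/2}K^{-h_K^+}$, and the bridge estimate applies.

For (iii), require $S(t-1)\in[a-2,a-1]$, which has probability at least $c\ell^{-1/2}K^{-(\kappa_K+sy)^2/(4y)}$. Apply the bridge estimate. The last step then lands in $[a,a+1]$ with probability at least $c$. ∎
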